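# The limits of augmenting the generalized factorization bound for GMESP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximum-entropy sampling problem (GMESP) asks for an order-$s$ principal submatrix of an order-$n$ covariance matrix whose $t$ greatest eigenvalues have maximum product. Following Li, Machado, Fampa, Lee and Ponte tighten the generalized factorization bound by shifting a positive-definite input before factoring it. We determine how much this augmentation can gain. Over all $n$ and all positive-definite inputs, the supremum of the gain is exactly $\max_{m\in\{1,\dots,t\}}m\log(s/m)$. This equals $t\log(s/t)$ when $t\le s/e$, and is within $e/s$ of $s/e$ otherwise. For each fixed $n$, we find the supremum to within $e/s$. Without side constraints, scaling the rows and columns before augmenting does not raise the supremum over all $n$. The same constant limits every concave relaxation that is valid on all rank-$s$ orthogonal projections, up to an explicit error that vanishes as the relaxed solution spreads out. Finally, we find the least and greatest values of the augmented bound over all matrices with a given spectrum, which makes the comparison with the spectral bound sharp.

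## 1 Introduction

Let $C$ be a positive-definite matrix of order $n$, and let $1\le t\le s<n$. The *generalized maximum-entropy sampling problem* is

$$
\max\Big\{\sum_{j=1}^t\log\lambda_j(C[S,S])\ :\ S\subset\{1,\dots,n\},\ |S|=s\Big\},\tag{GMESP}
$$

where $\lambda_j$ denotes the $j$-th greatest eigenvalue. The case $t=s$ is the maximum-entropy sampling problem (MESP).

Branch-and-bound (B&B) algorithms for these problems depend on good upper bounds. [Machado et al., 2026] obtain a bound $z_\psi(C)$ from a factorization of $C-\psi I$, for each $0\le\psi\le\lambda_{\min}(C)$. The value $z_0(C)$ is the generalized factorization bound, and they prove that $z_\psi(C)$ is nonincreasing in $\psi$. We call $z_0(C)-z_\psi(C)$ the *gain* from augmentation.

We ask how large the gain can be, and whether refinements of the technique can gain more. The answers are expressed through one function,

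$$
G(\sigma):=\max_{m\in\{1,\dots,t\}}m\log_+(\sigma/m),\qquad\sigma\ge0,
$$

where $\log_+u:=\log\max\{1,u\}$. We always have $G(s)\le s/e$. If $t\le s/e$, then $G(s)=t\log(s/t)$. Otherwise, the choice $m=\lceil s/e\rceil$ and the inequality $\log u\ge1-1/u$ give $G(s)\ge s/e-e/s$.

**Organization and contributions.** Section 2 recalls the augmented bound.

Our first contribution, in Section 3, is that the supremum of the gain is exactly $G(s)$ (Theorem 3). The upper estimate holds at every feasible point, so it also applies at B&B nodes and under side constraints. Theorem 5 gives the supremum for each fixed $n$, to within $e/s$.

Our second contribution, in Section 4, concerns g-scaling, which [Machado et al., 2026] propose as the next step. Without side constraints, scaling the rows and columns of $C$ can improve their bound by nearly $G(s)$. However, scaling and augmentation together never improve $z_0(C)$ by more than $G(s)$ (Theorem 9).

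Our third contribution, in Section 5, is a lower bound for all concave relaxations that are valid on every rank-$s$ orthogonal projection. Suppose that $z_\psi(C)$ is attained at $\hat x$, and that $\delta:=\|\hat x\|/\sqrt s\le1/2$. Then no such relaxation improves $z_\psi(C)$ by more than $G(\sigma)+2.5\,\delta s$, where $\sigma$ is the sum of the $\operatorname{rank}(C-\psi I)$ greatest components of $\hat x$ (Theorem 12). The term $G(\sigma)$ is best possible. In particular, as $\delta\to0$, augmentation attains the greatest improvement over $z_0$ that is available to this class.

Finally, Section 6 gives the extreme values of $z_\psi(C)$ for a given spectrum. Section 7 lists open questions, and Appendix A contains postponed proofs.

**Literature.** The factorization bound for MESP is due to [Nikolov, 2015], and [Ponte et al., 2024] generalized it to GMESP. The spectral bound for GMESP is from [Lee and Lind, 2020], and extended-variable bounds are developed in [Ponte et al., 2026].

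[Li, 2025] introduced augmentation for MESP and gave a *lower* estimate of the gain in terms of an optimal solution. The proof of [Machado et al., 2026, Thm. 20] extends that estimate to GMESP. For MESP, the only earlier *upper* estimates that we know come from the integrality gap of the factorization bound. This gap is at most $\log(s^s/s!)$ [Nikolov, 2015], and at most $s\log(s/n)+\log\binom ns$ [Li and Xie, 2024]. Both quantities are asymptotic to $s$ when $s$ and $n/s$ grow. Thus the sharp constant $1/e$ appears to be new even for MESP.

The technique of g-scaling is due to [Chen et al., 2024]. [Shen and Kılınç-Karzan, 2026, Thm. 3] prove that it cannot improve the unaugmented factorization bound for MESP without side constraints. Our Lemma 8 carries their idea, convexity in the logarithm of the scaling vector, over to $t\le s$ and $\psi\ge0$. Lemma 7 is an explicit form of the majorization argument behind the factorization bound, for which see their paper and [Nikolov, 2015].

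**Further notation.** We write $\mathbf 1$ for the all-ones vector, $e$ for the base of the natural logarithm, $\circ$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. We let $A\bullet B:=\operatorname{tr}(A^\top B)$ and $\operatorname{ldet}:=\log\det$. The sets of symmetric, positive-semidefinite and positive-definite matrices are $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$. Throughout,

$$
p:=s/n,\qquad\Delta:=\{x\in[0,1]^n:\mathbf 1^\top x=s\},
$$

and $X:=\operatorname{Diag}(x)$ whenever a vector $x$ is given.

## 2 The augmented generalized factorization bound

Let $\psi\ge0$, and let $A\in\mathbb S^n_+$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. With $\mu_0:=+\infty$, there is a unique $\iota\in\{0,\dots,t-1\}$ such that $\mu_\iota>\frac1{t-\iota}\sum_{j>\iota}\mu_j\ge\mu_{\iota+1}$ [Nikolov, 2015, Lem. 13]. Define

$$
\bar y:=\psi+\frac1{t-\iota}\sum_{j>\iota}\mu_j,\qquad y_j:=\max\{\mu_j+\psi,\bar y\},\qquad\Gamma_t^+(A;\psi):=\sum_{j=1}^t\log y_j.
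$$

Thus $y_j=\mu_j+\psi$ for $j\le\iota$, and $y_j=\bar y$ for $j>\iota$. The value is finite if $\psi>0$ or $\operatorname{rank}A\ge t$, and then

$$
\sum_{j=1}^t(y_j-\psi)=\sum_{j=1}^n\mu_j,\qquad\sum_{j=1}^n\frac{\mu_j}{y_j}=\sum_{j=1}^t\Big(1-\frac\psi{y_j}\Big).\tag{1}
$$

By the first identity, $y_j=\mu_j+\psi$ for all $j\le t$ when $\operatorname{rank}A\le t$.

For $0\le\psi\le\lambda_{\min}(C)$, let $B:=C-\psi I$ and $F:=B^{1/2}$. The augmented bound is

$$
z_\psi(C):=\max_{x\in\Delta}g_\psi(x),\qquad g_\psi(x):=\Gamma_t^+(FXF;\psi)=\Gamma_t^+(X^{1/2}BX^{1/2};\psi).
$$

We use the same formula for $g_\psi$ on all of $\mathbb R^n_+$. For $x\in\Delta$, let $\Theta(x)$ be obtained from $FXF$ by replacing each eigenvalue $\mu_j$ with $1/y_j$. Let $Z(x):=F\Theta(x)F$ and $d(x):=\operatorname{diag}Z(x)$. By (1),

$$
d(x)^\top x=\sum_{j=1}^t(1-\psi/y_j).\tag{2}
$$

We use two facts from [Machado et al., 2026, Thm. 10, Lems. 23 and 24].

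**(F1)** We have
$$\Gamma_t^+(A;\psi)=\inf_{\Theta\succ0}\Big\{\sum_{j=1}^th_\psi(\lambda_{n+1-j}(\Theta))+A\bullet\Theta\Big\},$$
where $h_\psi(1/y)=\log y+\psi/y-1$ for $y\ge\psi$, and $h_\psi(1/y)=\log\psi$ for $0<y<\psi$. In particular, $\Gamma_t^+(\cdot\,;\psi)$ is concave.

**(F2)** A point $\hat x\in\Delta$ maximizes $g_\psi$ over $\Delta$ if and only if it maximizes $x\mapsto d(\hat x)^\top x$ over $\Delta$.

The matrix $Z(p\mathbf 1)$ is a linear combination of the spectral projections of $C$. By (F2), $p\mathbf 1$ is optimal whenever this matrix has constant diagonal.

We also use two classical results. The *Schur–Horn theorem* states that a real symmetric matrix with spectrum $\lambda$ and diagonal $\pi$ exists if and only if $\lambda$ majorizes $\pi$ [Marshall et al., 2011, Ch. 9.B]. *Horn's inequalities* state that, for $Y\in\mathbb S^n_+$, $A\in\mathbb R^{n\times q}$ and $\ell\le q\le n$,

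$$
\prod_{j=1}^\ell\big(c+\lambda_j(A^\top YA)\big)\le\prod_{j=1}^\ell\big(c+\lambda_j(Y)\lambda_j(A^\top A)\big),\qquad c\in\{0,1\};\tag{3}
$$

see [Horn and Johnson, 1991, Thms. 3.3.4 and 3.3.14].

## 3 The greatest gain from augmentation

Replacing $(C,\psi)$ with $(C/\psi,1)$ shifts $g_0$ and $g_\psi$ by the same constant. So we may take $\psi=1$ when estimating the gain from above. The idea is to turn a dual solution of the augmented problem into one of the unaugmented problem.

**Lemma 1** [Transfer of a dual solution]**.** *Let $C\succeq I$, $\psi=1$ and $\hat x\in\Delta$. Let $y$, $Z$ and $d$ be associated with $\hat x$, and let $w_j:=1/y_j$. For every $a>0$ and $b\ge0$, there is $\zeta\in\mathbb R^t_+$ with $\mathbf 1^\top\zeta\le\operatorname{tr}Z$ such that, for all $x\in\Delta$,*

$$
g_0(x)-g_1(\hat x)\le\sum_{j=1}^t\log\frac{w_j+\zeta_j}{a+b\zeta_j}+as+b\,d^\top x-t.
$$

*Proof.* Let $Z_0:=aI+bZ\succ0$. Apply (F1) with $\psi=0$ and $\Theta=C^{-1/2}Z_0C^{-1/2}$ to obtain

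$$
g_0(x)\le\sum_{j=1}^t\log\lambda_j\big(Z_0^{-1/2}CZ_0^{-1/2}\big)-t+as+b\,d^\top x.
$$

Let $W$ hold $t$ leading orthonormal eigenvectors of $Z_0^{-1/2}CZ_0^{-1/2}$. For $U=Z_0^{-1/2}W$, the sum of logarithms equals

$$\operatorname{ldet}(U^\top CU)-\operatorname{ldet}(U^\top Z_0U).$$

This difference depends only on the column space of $U$, so we may assume that $U^\top U=I$.

Let $\zeta_j:=\lambda_j(U^\top ZU)$. Then $\mathbf 1^\top\zeta\le\operatorname{tr}Z$ and $\det(U^\top Z_0U)=\prod_j(a+b\zeta_j)$. For $A:=\Theta(\hat x)^{1/2}FU$, we have $A^\top A=U^\top ZU$ and $U^\top CU=I+A^\top\Theta(\hat x)^{-1}A$. Hence (3) gives $\det(U^\top CU)\le\prod_j(1+y_j\zeta_j)$. Subtracting $g_1(\hat x)=\sum_{j\le t}\log y_j$ completes the proof. ∎

### 3.1 The supremum over all orders

**Example 2.** Let $m\in\{1,\dots,t\}$ and $r:=t-m$. By the Schur–Horn theorem, there is an orthogonal projection $\Pi$ of order $n$ and rank $r$ with constant diagonal. Let $C:=I+K\Pi$, with $K>n$.

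For every $\psi\in[0,1]$, the point $p\mathbf 1$ is optimal and has $\iota=r$. Therefore

$$
z_\psi(C)=r\log\big(\psi+p(K+1-\psi)\big)+m\log\Big(\psi+\frac{p(1-\psi)(n-r)}m\Big).\tag{4}
$$

It follows that

$$
\lim_{K\to\infty}\big(z_0(C)-z_1(C)\big)=m\log\frac{s(n-t+m)}{nm}.\tag{5}
$$

The right-hand side tends to $m\log(s/m)$ as $n\to\infty$. ♣

**Theorem 3** [The greatest gain]**.** *For every $C\in\mathbb S^n_{++}$, $0\le\psi\le\lambda_{\min}(C)$ and $x\in\Delta$,*

$$
g_0(x)-g_\psi(x)\le G(s).
$$

*Moreover, for all $1\le t\le s$,*

$$
\sup_{n>s}\ \sup_{C\in\mathbb S^n_{++}}\big(z_0(C)-z_{\lambda_{\min}(C)}(C)\big)=G(s).
$$

*Proof.* Take $\psi=1$, and apply Lemma 1 with $\hat x=x$ and $b=1$. We have $(w+\zeta)/(a+\zeta)\le\max\{1,w/a\}$. Together with (2), this gives

$$
g_0(x)-g_1(x)\le E(a):=as+\sum_{j=1}^t\big(\log_+(w_j/a)-w_j\big)\qquad\text{for all }a>0.
$$

Let $v_1\ge\dots\ge v_t>0$ be the numbers $w_1,\dots,w_t$ in sorted order, and put $v_0:=+\infty$ and $v_{t+1}:=0$. Let $m$ be the greatest index in $\{0,\dots,t\}$ with $v_m\ge m/s$. Choose $a:=\max\{m/s,v_{m+1}\}>0$. Then $v_m\ge a\ge v_{m+1}$, and the inequality $\log v-v\le-1$ yields

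$$
E(a)\le as-m\log a-m-v_{m+1}.
$$

If $a=m/s$, this is at most $m\log(s/m)\le G(s)$.

Otherwise, $m<t$ and $a=v_{m+1}\in\big(\frac ms,\frac{m+1}s\big)$. The estimate becomes $a(s-1)-m\log a-m$, which is convex in $a$. At the left endpoint it is at most $m\log(s/m)$, read as $0$ when $m=0$. At the right endpoint it equals

$$
m\log\frac s{m+1}+1-\frac{m+1}s\le(m+1)\log\frac s{m+1}.
$$

So $E(a)\le G(s)$ in this case too. This proves the first statement, and the second follows from it and Example 2. ∎

Because the first statement is pointwise, it remains true after maximizing over any nonempty closed subset of $\Delta$. This covers B&B nodes and linear side constraints.

### 3.2 The supremum for a fixed order

For fixed $n$, optimality of $\hat x$ limits the trace of $Z$. We combine this with a scalar inequality.

**Lemma 4** (proof in Appendix)**.** *Let $0<a\le1$, $0<p<1$ and $b:=1-ap$. For all $w>0$ and $\zeta\ge0$,*

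$$
\log\frac{w+\zeta}{a+b\zeta}-w-ap^2\zeta\le\max\{-1-\log a,\ -ap\}.
$$

The function $1+\log a-ap$ is increasing on $(0,1]$, negative at $1/e$ and positive at $1$. Let $\alpha\in(1/e,1)$ be its zero.

**Theorem 5** [The greatest gain for fixed $n$]**.** *Let*

$$
H:=\begin{cases}t\log(s/t),&\text{if }t\le\alpha s;\\ \alpha s\,(1-t/n),&\text{if }t>\alpha s.\end{cases}
$$

*Then $z_0(C)-z_\psi(C)\le H$ for all $C\in\mathbb S^n_{++}$ and $0\le\psi\le\lambda_{\min}(C)$. If $t\le\alpha s$, equality holds for $C=I$ and $\psi=1$. If $t>\alpha s$, the supremum of the gain over $\mathbb S^n_{++}$ is at least $H-e/s$.*

*Proof.* Take $\psi=1$. Let $\hat x$ maximize $g_1$, and let $x$ maximize $g_0$. Apply Lemma 1 with $a:=\min\{\alpha,t/s\}$ and $b:=1-ap$.

Put $\tau:=d^\top\hat x=t-\sum_{j\le t}w_j$. Applying (F2) to the points $x$ and $p\mathbf 1$ gives $d^\top x\le\tau$ and $p\operatorname{tr}Z\le\tau$. Hence

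$$
b\,d^\top x\le\tau-ap\tau\le\tau-ap^2\,\mathbf 1^\top\zeta.
$$

Since $a\le\alpha$, we have $-1-\log a\ge-ap$. Lemmas 1 and 4 now give

$$
z_0(C)-z_1(C)\le as+\sum_{j=1}^t\Big(\log\frac{w_j+\zeta_j}{a+b\zeta_j}-w_j-ap^2\zeta_j\Big)\le as-t(1+\log a)=H.
$$

If $t\le\alpha s$, equality follows from (4) with $m=t$. If $t>\alpha s$, we use (5) with $m=\lceil\alpha p(n-t)/(1-\alpha p)\rceil$. The Appendix verifies that $m\le t$ and that (5) is then at least $H-e/s$. ∎

**Remark 6.** For $(n,s,t)=(63,60,52)$, we have $\alpha\approx0.755$ and $H\approx7.91$. [Machado et al., 2026] report a gain of about $4$ on a benchmark instance with these parameters. That is about half of the greatest gain possible for any covariance matrix of this order.

## 4 Augmentation combined with g-scaling

For $\gamma\in\mathbb R^n_{++}$, let $C_\gamma:=\operatorname{Diag}(\gamma)^{1/2}C\operatorname{Diag}(\gamma)^{1/2}$. For $0\le\psi\le\lambda_{\min}(C_\gamma)$, let $g_\psi^\gamma$ be the augmented objective function of $C_\gamma$, and define

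$$
z_{\gamma,\psi}(C):=\max\Big\{g_\psi^\gamma(x)-\sum_{i=1}^nu_i\log\gamma_i\ :\ x\in\Delta,\ 0\le u\le x,\ \mathbf 1^\top u=t\Big\}.
$$

This is an upper bound for GMESP. Indeed, by (3), passing from $C_\gamma[S,S]$ to $C[S,S]$ raises the objective by at most the sum of the $t$ greatest values of $-\log\gamma_i$, $i\in S$.

For $t=s$, the constraints force $u=x$. In that case, $\psi=0$ gives the g-scaled factorization bound. The choice $\psi=1$ and $\gamma_i=1/D_{ii}$ augments by any positive diagonal matrix $D\preceq C$. [Machado et al., 2026] do not specify a formula for their proposed scaling, and our result concerns the one above.

We need two lemmas, both of which are used again in Section 5. Let $x\in\mathbb R^n_+$ have at least $t$ positive components. Write

$$
X^{1/2}BX^{1/2}=VD_\mu V^\top,\qquad D_\mu=\operatorname{Diag}(\mu_1,\dots,\mu_\rho)\succ0,\qquad V^\top V=I_\rho,\tag{6}
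$$

and let $Y:=\operatorname{Diag}(y_1,\dots,y_t)$. Let $\Xi$ be a diagonal matrix of $\rho$ independent uniform random signs. Note that $\mathbb E[\Xi A\Xi]$ is the diagonal part of $A$.

**Lemma 7** [Decomposition] (proof in Appendix)**.** *There is $Q\in\mathbb R^{\rho\times t}$ with rows of unit length such that $Q^\top D_\mu Q=Y-\psi I$, and such that $y_j=y_\ell$ whenever $Q_{j\ell}\ne0$.*

**Lemma 8** [Scaling inequality]**.** *Let $0\le\psi\le\lambda_{\min}(C)$, $x\in\Delta$ and $u:=x\circ d(x)$. For every $\gamma\in\mathbb R^n_{++}$,*

$$
g_\psi(\gamma\circ x)\ge g_\psi(x)+\sum_{i=1}^nu_i\log\gamma_i.
$$

*If $x$ maximizes $g_\psi$ over $\Delta$, then $0\le u\le x$.*

*Proof.* Let $R:=V\Xi D_\mu^{1/2}Q$. By Lemma 7, $\mathbb E[RR^\top]=X^{1/2}BX^{1/2}$ and $\psi I+R^\top R=Y$. The function $\Gamma_t^+$ is concave and $R$ has rank at most $t$, so

$$
g_\psi(\gamma\circ x)\ge\mathbb E\operatorname{ldet}\big(\psi I+R^\top\operatorname{Diag}(\gamma)R\big).
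$$

By the Cauchy–Binet formula, the determinant is a polynomial in $\gamma$ with nonnegative coefficients. Its logarithm is therefore convex in $\log\gamma$. At $\log\gamma=0$, it has value $g_\psi(x)$ and gradient $\operatorname{diag}(RY^{-1}R^\top)$. By Lemma 7,

$$
\mathbb E[RY^{-1}R^\top]=V\operatorname{Diag}(\mu_j/y_j)V^\top=X^{1/2}Z(x)X^{1/2}.
$$

The last equality follows from a singular-value decomposition of $X^{1/2}F$. This matrix has diagonal $u$, so averaging the gradient inequality proves the first statement.

The same matrix has eigenvalues in $[0,1]$, so $0\le u_i\le1$. This settles the second statement when $x_i=1$. If $x_i<1$, then (F2) gives $d_i\le d_j$ for every $j$ with $x_j>0$. Thus $sd_i\le d^\top x\le t$ by (2), and so $u_i\le x_i$. ∎

**Theorem 9** [The limit of g-scaling]**.** *For all $C\in\mathbb S^n_{++}$, $\gamma\in\mathbb R^n_{++}$ and $0\le\psi\le\lambda_{\min}(C_\gamma)$,*

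$$
z_{\gamma,\psi}(C)\ge z_0(C)-G(s).
$$

*Moreover, the supremum of $z_{\lambda_{\min}(C)}(C)-z_{\gamma,\psi}(C)$ over all $n>s$ and all such $C,\gamma,\psi$ equals $G(s)$.*

*Proof.* Let $x$ maximize $g_0$, and let $u$ be given by Lemma 8 for the unaugmented problem. By (2), $\mathbf 1^\top u=t$, so $(x,u)$ is feasible. Applying Theorem 3 to $C_\gamma$, and then Lemma 8, gives

$$
g_\psi^\gamma(x)+G(s)\ge g_0^\gamma(x)=g_0(\gamma\circ x)\ge z_0(C)+\sum_iu_i\log\gamma_i.
$$

This proves the inequality. Since $z_{\lambda_{\min}(C)}(C)\le z_0(C)$ [Machado et al., 2026, Thm. 19], the supremum is at most $G(s)$.

Conversely, take $C$ from Example 2. Let $C':=C\oplus(\eta)$ with $0<\eta<1$, so that $\lambda_{\min}(C')=\eta$. Extending feasible points by a zero shows that $z_\eta(C')\ge z_\eta(C)$. By (4), the right-hand side tends to $z_0(C)$ as $\eta\to0$.

Now let $\gamma:=(1,\dots,1,1/\eta)$, so that $C'_\gamma=C\oplus(1)$. By (F2), the point $(p\mathbf 1,0)$ maximizes $g_1^\gamma$, with value $z_1(C)$. As $\log\gamma\ge0$, we get $z_{\gamma,1}(C')\le z_1(C)$. The result follows from (5). ∎

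## 5 A limit for all basis-free relaxations

Let $\mathcal P$ be the set of orthogonal projections of order $n$ and rank $s$. Its convex hull is

$$\mathcal F:=\{X\in\mathbb S^n:0\preceq X\preceq I,\ \operatorname{tr}X=s\};$$

see [Overton and Womersley, 1992]. For $P\in\mathcal P$, let $f(P):=\sum_{j\le t}\log\lambda_j(PCP)$. GMESP maximizes $f$ over the diagonal members of $\mathcal P$.

**Definition 10.** A *basis-free relaxation* for $C$ is a concave function $\Phi:\mathcal F\to\mathbb R$ with $\Phi(P)\ge f(P)$ for all $P\in\mathcal P$. Its bound is $z_\Phi:=\sup_{x\in\Delta}\Phi(\operatorname{Diag}(x))$.

We place no restriction on how $\Phi$ depends on $C$, or on the cost of evaluating it. The class contains the following bounds, and is closed under convex combinations and finite minima.

- The spectral bound corresponds to a constant $\Phi$.
- The augmented bound corresponds to $\Phi(X)=\Gamma_t^+(FXF;\psi)$. It is valid on $\mathcal P$ because $y_j\ge\mu_j+\psi$.
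- For $t=s$, the linx bound of [Anstreicher, 2020] with any scalar scaling parameter, the NLP-Id bound and the complementary factorization bound all belong to the class. The determinant identities behind them hold for every orthogonal projection; see the proofs of [Ponte et al., 2026, Thms. 5, 8 and 15].

We make no claim about devices that use the coordinate basis, such as masking, vector scalings of linx, or the row-norm constraints in the glinx bound.

The next lemma completes a contraction to a projection. The completion is a form of the dilation of [Halmos, 1950], placed in a subspace where it does not increase a given linear cost.

**Lemma 11** [Dilation]**.** *Let $\Phi$ be a basis-free relaxation for $C=\psi I+B$, where $\psi\ge0$ and $B\succeq0$. Let $0<\varepsilon<1$, and let $\tilde X\in\mathcal F$ satisfy $\tilde X\preceq\varepsilon I$. Let $U$ be a finitely supported random $n\times t$ matrix with $\mathbb E[UU^\top]\preceq\tilde X$. Suppose that every value of $U$ satisfies $U^\top U\preceq(1-\varepsilon)I$ and $\psi I+U^\top BU\succ0$. Then*

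$$
\Phi(\tilde X)\ge v:=\mathbb E\operatorname{ldet}(\psi I+U^\top BU).
$$

*Proof.* **1. Separation.** Suppose that $\Phi(\tilde X)<v$. The set $\operatorname{conv}\{(P,\theta):P\in\mathcal P,\ \theta\le f(P)\}$ is closed, being the sum of a compact set and a ray. It lies in the hypograph of $\Phi$, so it can be strictly separated from $(\tilde X,v)$. The separating hyperplane is not vertical, because $\tilde X\in\operatorname{conv}\mathcal P$. Hence there is $\Omega\in\mathbb S^n$ with

$$
f(P)-\Omega\bullet P<v-\Omega\bullet\tilde X\qquad\text{for all }P\in\mathcal P.\tag{7}
$$

Adding a multiple of $I$ to $\Omega$ preserves (7), so we may assume that the $s$-th least eigenvalue of $\Omega$ is zero. Let $N\in\mathbb R^{n\times s}$ hold orthonormal eigenvectors for the $s$ least eigenvalues. Then

$$\Omega=\Omega_+-N\Lambda N^\top,\qquad\Omega_+\succeq0,\qquad\Omega_+N=0,\qquad\Lambda\succeq0.$$

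**2. Completion to orthonormal columns.** Fix a value of $U$, and write $U=U_++NT$ with $N^\top U_+=0$. Let $R:=(I-U_+^\top U_+)^{1/2}$. Then $R^2\succeq\varepsilon I+T^\top T$. Hence $TR^{-1}$ has a singular-value decomposition $\sum_{j=1}^t\bar c_ja_jb_j^\top$ with $\bar c\in[0,1]^t$. For $c\in[-1,1]^t$, define

$$
O(c):=\sum_{j=1}^tc_ja_jb_j^\top,\qquad U(c):=U_++N\,O(c)\,R,
$$

so that $U(\bar c)=U$.

The determinant of $\psi I+U(c)^\top BU(c)$ is the sum of the squared order-$t$ minors of the matrix formed by stacking $FU(c)$ on $\sqrt\psi\,I$. Varying one $c_j$ changes that matrix by a multiple of a fixed matrix of rank at most one. So each minor is affine in $c_j$, and the determinant is convex in $c_j$.

We can therefore move the $c_j$ to $\pm1$, one at a time, without decreasing the determinant. Let $O$ and $\tilde U$ be the resulting matrices. Then $O^\top O=I$ and $\tilde U^\top\tilde U=U_+^\top U_++R^2=I$.

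**3. Completion to a projection.** Let

$$P:=\tilde U\tilde U^\top+N(I-OO^\top)N^\top.$$

The two terms are projections of ranks $t$ and $s-t$. Their ranges are orthogonal, because $(I-OO^\top)N^\top\tilde U=(I-OO^\top)OR=0$. Thus $P\in\mathcal P$. By eigenvalue interlacing and step 2,

$$
f(P)\ge\operatorname{ldet}(\tilde U^\top C\tilde U)\ge\operatorname{ldet}(\psi I+U^\top BU).
$$

Moreover, $\Omega_+\bullet P=\Omega_+\bullet UU^\top$, and

$$
N^\top PN=OR^2O^\top+I-OO^\top\succeq\varepsilon I\succeq N^\top\tilde XN.
$$

Taking expectations gives $\mathbb Ef(P)\ge v$ and $\mathbb E[\Omega\bullet P]\le\Omega\bullet\tilde X$. This contradicts (7). ∎

**Theorem 12** [Lower bound for basis-free relaxations]**.** *Let $C\in\mathbb S^n_{++}$, $0\le\psi\le\lambda_{\min}(C)$ and $k:=\operatorname{rank}(C-\psi I)$. Let $\hat x$ maximize $g_\psi$ over $\Delta$, and let $\sigma$ be the sum of its $k$ greatest components. For every basis-free relaxation $\Phi$ for $C$ and every $\varepsilon\in[s/n,1)$,*

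$$
z_\psi(C)-z_\Phi\le G(\sigma)+\frac{\|\hat x\|}{\sqrt2}+t\log\frac1{1-\varepsilon}+\sum_{i=1}^n\hat x_i\log_+\frac{\hat x_i}\varepsilon.
$$

*In particular, if $\delta:=\|\hat x\|/\sqrt s\le1/2$, then $z_\psi(C)-z_\Phi\le G(\sigma)+2.5\,\delta s$.*

*Proof.* **1. Truncation.** Let $x_i:=\min\{\hat x_i,\varepsilon\}$. Lemma 8, with $\log\gamma_i=-\log_+(\hat x_i/\varepsilon)$, gives

$$
g_\psi(x)\ge z_\psi(C)-\sum_i\hat x_i\log_+(\hat x_i/\varepsilon).\tag{8}
$$

Since $n\varepsilon\ge s$, there is $\tilde x\in\Delta$ with $x\le\tilde x\le\varepsilon\mathbf 1$.

**2. A random contraction.** Apply (6) and Lemma 7 at $x$, and let $U:=X^{1/2}V\Xi Q$. Then

$$
\mathbb E[UU^\top]=X^{1/2}VV^\top X^{1/2}\preceq\operatorname{Diag}(\tilde x),\qquad\psi I+U^\top BU=Y.
$$

Let $\nu_1,\dots,\nu_t$ be the eigenvalues of $U^\top U$, and let $\omega$ be their sum. Let $J$ be obtained from $U^\top U$ by replacing each $\nu_j$ with $\max\{1,\nu_j/(1-\varepsilon)\}^{-1/2}$. Then $0\prec J\preceq I$, and

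$$
(UJ)^\top UJ\preceq(1-\varepsilon)I,\qquad UJ(UJ)^\top\preceq UU^\top,\qquad\psi I+(UJ)^\top B\,UJ\succeq JYJ.
$$

The arithmetic–geometric mean inequality, applied to those $\nu_j$ that exceed $1$, gives $\sum_j\log_+\nu_j\le G(\omega)$. Hence

$$-2\operatorname{ldet}J\le G(\omega)+t\log\frac1{1-\varepsilon}.$$

Lemma 11, applied to $UJ$ and $\operatorname{Diag}(\tilde x)$, now yields

$$
z_\Phi\ge g_\psi(x)-\mathbb E\,G(\omega)-t\log\frac1{1-\varepsilon}.\tag{9}
$$

**3. Concentration of $\omega$.** With $A:=V^\top XV$, we have $\omega=\sum_{i,j}\Xi_{ii}\Xi_{jj}A_{ij}(QQ^\top)_{ij}$. The rows of $Q$ have unit length, and $V$ has at most $k$ columns. Therefore

$$
\mathbb E\,\omega=\operatorname{tr}A\le\sigma,\qquad\operatorname{Var}\omega\le2\,A\bullet A\le2\|\hat x\|^2.
$$

Each function $m\log_+(\cdot/m)$ is nondecreasing and $1$-Lipschitz, and hence so is $G$. It follows that

$$
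\mathbb E\,G(\omega)\le G(\sigma)+\tfrac12\,\mathbb E|\omega-\mathbb E\,\omega|\le G(\sigma)+\|\hat x\|/\sqrt2.
$$

Together with (8) and (9), this proves the first statement.

**4. Choice of $\varepsilon$.** By the Cauchy–Schwarz inequality, $\delta\ge\sqrt{s/n}\ge s/n$, so we may take $\varepsilon=\delta$. We use $-\log(1-\delta)\le2\delta\log2$ for $\delta\le1/2$, and $\log_+u\le u/e$. The three error terms then sum to at most $(1/\sqrt2+2\log2+1/e)\,\delta s<2.5\,\delta s$. ∎

The next example shows that $G(\sigma)$ is the right main term for all $s$, $t$ and $\sigma$.

**Example 13.** Fix $s$, $t$ and $\sigma_0\in(1,s]$; for $\sigma_0\le1$, we have $G(\sigma_0)=0$. Let $m$ attain $G(\sigma_0)$, and let $r:=t-m$. Let $n$ be a power of two, large enough that $k:=\lceil\sigma_0n/s\rceil-1$ exceeds $t$.

Let $B$ have the normalized columns of a Hadamard matrix as eigenvectors. Give it the eigenvalues $K+1$, $1$ and $0$, with multiplicities $r$, $k-r$ and $n-k$, where $K>n$. Let $C:=\psi I+B$ with $\psi>0$, so that $\psi=\lambda_{\min}(C)$.

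All spectral projections of $C$ have constant diagonal. Hence $\hat x=p\mathbf 1$ is optimal, $\sigma=pk$, $\delta=\sqrt p$, and

$$
z_\psi(C)=r\log\big(\psi+p(K+1)\big)+m\log\big(\psi+p(k-r)/m\big).
$$

Let $\Pi$ project onto the first eigenspace. Then $C\preceq C':=(1+\psi)I+K\Pi$. So the augmented relaxation of $C'$, namely $\Phi(X):=\Gamma_t^+(K\Pi X\Pi;1+\psi)$, is a basis-free relaxation for $C$. Its bound is also attained at $p\mathbf 1$:

$$
z_\Phi=r\log(1+\psi+pK)+m\log(1+\psi).
$$

Let $K\to\infty$, then $\psi\to0$, and then $n\to\infty$. We obtain $\sigma\to\sigma_0$, $\delta\to0$ and $z_\psi(C)-z_\Phi\to G(\sigma_0)$. ♣

**Remark 14.** For $\psi=0$ we have $\sigma=s$, and Example 2 shows that augmentation itself attains the main term of Theorem 12 in the limit.

For $\psi=\lambda_{\min}(C)$, suppose that $p\mathbf 1$ is optimal, as it is for circulant $C$. Then $\sigma=s(1-\mu_{\min}/n)$, where $\mu_{\min}$ is the multiplicity of the least eigenvalue. If also $n\ge4s$, no basis-free relaxation improves the augmented bound by more than

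$$\frac se\Big(1-\frac{\mu_{\min}}n\Big)+2.5\,s\sqrt{s/n}.$$

## 6 Comparison with the spectral bound

Fix $\lambda_1\ge\dots\ge\lambda_n>0$ and $0\le\psi\le\lambda_n$, and let $\beta_j:=\lambda_j-\psi$. Let $\mathcal O$ be the set of symmetric matrices with spectrum $\lambda$. The spectral bound $z_{\mathcal S}:=\sum_{j\le t}\log\lambda_j$ is constant on $\mathcal O$. [Machado et al., 2026, Thm. 37] prove that

$$
z_\psi(C)-z_{\mathcal S}\le t\log(s/t)-tc,\qquad c:=\frac\psi s\sum_{j=t+1}^s\frac1{\lambda_j}.\tag{10}
$$

We keep the Schur–Horn step of their proof, and replace their dual matrix $\frac tsC^{-1}$ with a truncated inverse.

**Theorem 15** [Extreme values for a given spectrum]**.** *We have*

$$
\min_{C\in\mathcal O}z_\psi(C)=\Gamma_t^+\big(p\operatorname{Diag}(\beta);\psi\big),\qquad\max_{C\in\mathcal O}z_\psi(C)=\Gamma_t^+\big(\operatorname{Diag}(\beta_1,\dots,\beta_s,0,\dots,0);\psi\big).
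$$

*The maximum is attained at $C=\operatorname{Diag}(\lambda)$.*

*Proof.* The claimed minimum equals $g_\psi(p\mathbf 1)$ for every $C\in\mathcal O$. Conjugating $C$ by an orthogonal matrix conjugates $Z(p\mathbf 1)$ by the same matrix. By the Schur–Horn theorem, some such conjugate of $Z(p\mathbf 1)$ has constant diagonal, and then $p\mathbf 1$ is optimal.

Let $y$ and $\bar y$ be associated with the matrix in the claimed maximum. For $C\in\mathcal O$, let $\Theta$ be obtained from $C$ by replacing each $\lambda_j$ with $1/\max\{\lambda_j,\bar y\}$. For $j\le s$, this number is $1/y_j$.

The eigenvalues of $F\Theta F$ are $\beta_j/\max\{\beta_j+\psi,\bar y\}$, and they are nonincreasing in $j$. Hence, for $x\in\Delta$, the Schur–Horn theorem and (1) give

$$
X\bullet F\Theta F\le\sum_{j=1}^s\frac{\beta_j}{y_j}=\sum_{j=1}^t\Big(1-\frac\psi{y_j}\Big).
$$

By (F1), $g_\psi(x)\le\sum_{j\le t}\log y_j$. Equality holds when $C=\operatorname{Diag}(\lambda)$ and $x$ is the characteristic vector of $\{1,\dots,s\}$. ∎

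**Corollary 16** [Sharp comparison and dominance]**.**

(i) *We have $z_\psi(C)\le z_{\mathcal S}$ for all $C\in\mathcal O$ if and only if $t=s$ or $\lambda_{t+1}=\psi$.*

(ii) *We have $z_{\mathcal S}\le z_\psi(C)$ for all $C\in\mathcal O$ if and only if $z_{\mathcal S}\le\Gamma_t^+(p\operatorname{Diag}(\beta);\psi)$.*

(iii) *Every $C\in\mathcal O$ satisfies*

$$
z_\psi(C)-z_{\mathcal S}\le t\log\Big(1+\frac1{t\lambda_t}\sum_{j=t+1}^s(\lambda_j-\psi)\Big),
$$

*with equality when $C=\operatorname{Diag}(\lambda)$ and $\lambda_1=\lambda_t$.*

*Proof.* At the maximum in Theorem 15, we have $y_j\ge\lambda_j$ for $j\le t$. By (1), $\sum_{j\le t}(y_j-\lambda_j)=\sum_{j=t+1}^s\beta_j$. This gives (i). Part (ii) is immediate from the formula for the minimum. For (iii), concavity of the logarithm gives

$$\sum_{j\le t}\log\frac{y_j}{\lambda_j}\le t\log\Big(1+\frac1{t\lambda_t}\sum_{j\le t}(y_j-\lambda_j)\Big).$$

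If $\lambda_1=\lambda_t$, then $y_1=\dots=y_t$, and equality holds. ∎

**Remark 17.** For $j>t$, we have $(\lambda_j-\psi)/\lambda_t\le1-\psi/\lambda_j$. So the estimate in (iii) is at most $t\log(s/t)+t\log(1-c)$, which is strictly less than the right-hand side of (10) when $\psi>0$ and $s>t$.

For $t<s$, the condition in (i) says that $\psi=\lambda_{\min}(C)$ and $\mu_{\min}\ge n-t$. This is the hypothesis of [Machado et al., 2026, Prop. 40]. Thus no weaker condition on the spectrum guarantees their dominance conclusion.

## 7 Outlook

Theorem 12 is informative only when the relaxed solution is spread out. We do not know whether every basis-free relaxation satisfies $z_\Phi\ge z_0(C)-G(s)$ on every instance. We also do not know whether the supremum in Theorem 5 always equals the maximum of (5) over $m$.

## Appendix A Postponed proofs

*Proof of Lemma 4.* Suppose first that $\zeta\ge1$. The left-hand side is then nonincreasing in $w\ge0$, so it is at most

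$$
\varphi(\zeta):=\log\zeta-\log(a+b\zeta)-ap^2\zeta.
$$

We have $\varphi''(\zeta)=-\zeta^{-2}+b^2(a+b\zeta)^{-2}<0$. Since $a+b/p=1/p$, we also have $\varphi'(1/p)=0$ and $\varphi(1/p)=-ap$. Hence $\varphi\le-ap$.

Now suppose that $\zeta\le1$. As $\log(w+\zeta)-w\le\zeta-1$, the left-hand side is at most $\zeta-1-\log(a+b\zeta)-ap^2\zeta$. This function is convex in $\zeta$. It equals $-1-\log a$ at $\zeta=0$, and $\varphi(1)\le-ap$ at $\zeta=1$. ∎

*Completion of the proof of Theorem 5.* Assume that $t>\alpha s$. Let $\kappa:=n-t$, $u:=1-\alpha p=-\log\alpha\in(0,1)$, and $m_*:=\alpha p\kappa/u$. Then

$$
\alpha=\frac{m_*}{p(\kappa+m_*)},\qquad u=\frac\kappa{\kappa+m_*},\qquad H=m_*u.
$$

The inequality $t>\alpha s$ is equivalent to $m_*<t$. So $m:=\lceil m_*\rceil$ lies in $\{1,\dots,t\}$.

With $a_m:=m/(p(\kappa+m))$, the limit in (5) is $-m\log a_m$. The inequality $\log(a_m/\alpha)\le a_m/\alpha-1$ gives

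$$
H+m\log a_m\le(m_*-m)u+m\Big(\frac{a_m}\alpha-1\Big)=\frac{\kappa^2(m-m_*)^2}{m_*(\kappa+m)(\kappa+m_*)}\le\frac{u^2}{m_*}=\frac{u^3}H.
$$

Finally, $p=(1-u)e^u\le(1-u)(1+u+u^2)=1-u^3$, and $H=\alpha s(1-t/n)\ge s(1-p)/e$. Hence $u^3/H\le e/s$. ∎

*Proof of Lemma 7.* If $\rho\le t$, then $y_j=\mu_j+\psi$ for $j\le t$, and we take $Q:=[I_\rho\ \ 0]$.

If $\rho>t$, then $\bar y>\psi$. The numbers $\pi_j:=\mu_j/(\bar y-\psi)$, for $\iota<j\le\rho$, lie in $(0,1]$ and sum to $t-\iota$. By the Schur–Horn theorem, they form the diagonal of a projection $WW^\top$, where $W$ has $t-\iota$ orthonormal columns. Let

$$Q:=I_\iota\oplus\operatorname{Diag}(\pi)^{-1/2}W.$$

Its rows have unit length, and

$$Q^\top D_\mu Q=\operatorname{Diag}(\mu_1,\dots,\mu_\iota)\oplus(\bar y-\psi)I=Y-\psi I.$$

If $Q_{j\ell}\ne0$, then either $j=\ell$ or both indices exceed $\iota$. In both cases, $y_j=y_\ell$. ∎
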